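# The cost of splitting the resolvent in general mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the general mixed equilibrium problem when the resolvents of its two monotone bifunctions can only be evaluated separately. The constraint set $C$ is a bounded, closed, convex, symmetric subset of a real Hilbert space $H$, and both bifunctions are bounded by one. Let $\mathcal E_n(C)$ be the smallest Minty gap that a deterministic method can guarantee after $n$ resolvent evaluations, and let $E$ be the Banach space with unit ball $C$. We prove that $\mathcal E_n(C)\to0$ if and only if $E$ is superreflexive. The Douglas–Rachford method gives $\mathcal E_n(C)=O(1/n)$ when $E$ is closed in $H$, and we show that in every other case $\mathcal E_n(C)\ge1/(160\sqrt{n+1})$. We also find the exact order of $\mathcal E_n(C)$ for ellipsoids with nonclosed span and for families of Lebesgue, Sobolev and Besov balls. All the lower bounds hold already for minimizing the sum of two convex functions.

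**MSC:** 47J25; 47H05; 90C60; 46B07

**Keywords:** general mixed equilibrium; resolvent; splitting method; oracle complexity; superreflexive space

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$. Given $\Theta,h:C\times C\to\mathbf R$, the general mixed equilibrium problem (GMEP) asks for $x\in C$ such that
$$\Theta(x,y)+h(x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

We call a bifunction $\Phi$ *admissible* if $\Phi(x,x)=0$, $\Phi(x,y)+\Phi(y,x)\le0$, $\Phi$ is convex in the second variable, and one of the following holds:

- (a) $\Phi$ is lower semicontinuous in the second variable and upper hemicontinuous in the first;
- (b) $\Phi$ is weakly upper semicontinuous in the first variable.

For $r>0$ and $w\in H$, the resolvent $T^\Phi_rw$ is the point $z\in C$ with
$$\Phi(z,y)+\frac1r\langle y-z,z-w\rangle\ge0,\quad\forall y\in C.$$

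Ceng and Wen [1] consider (1.1), with $\Theta$ of type (a) and $h$ of type (b), together with a system of variational inequalities, variational inclusions and fixed point problems. Their relaxed extragradient scheme evaluates each of the latter ingredients separately. The two bifunctions are the exception, since every iteration begins with the joint resolvent
$$u_n=T^{\Theta+h}_{r_n}x_n.\tag{1.2}$$
It is natural to try to improve the scheme by using only $T^\Theta_r$ and $T^h_r$. This paper is about the price of doing so.

Splitting methods for (1.1) with ergodic convergence were proposed by Moudafi [2]; see [3] for methods of gradient type. Briceño-Arias [4] applied the Douglas–Rachford iteration
$$y_k=T^\Theta_1w_k,\qquad z_k=T^h_1(2y_k-w_k),\qquad w_{k+1}=w_k+z_k-y_k,\tag{1.3}$$
and obtained the following result.

**Theorem B** (see [4], Theorem 3.2) *Let $\Theta,h$ be admissible of type* (a), *and let* (1.1) *have a solution. If $\operatorname{span}(C-C)$ is closed, then $\{y_k\}$ converges weakly to a solution.*

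The averaged Douglas–Rachford iterates have the familiar rate $O(1/n)$; compare [5]. For convex Lipschitz functions on Euclidean balls of high dimension, Woodworth and Srebro [6] showed that no deterministic method with separate proximal oracles does better. Ryu, Liu and Yin [7] studied the iteration in finite dimensions when dual solutions may fail to exist.

These results leave aside many standard constraint sets. The span of an $L^p$ ball ($p>2$) or of a Sobolev ball is not closed in $L^2$. We are not aware of earlier work on optimal splitting rates for such sets.

From now on, **$C$ is bounded and symmetric** ($C=-C\ne\{0\}$). Let $E=\operatorname{span}C$, with the norm $\|\cdot\|_E$ whose unit ball is $C$. We measure accuracy by the Minty gap
$$\operatorname{gap}(x)=\sup_{y\in C}\,[\Theta(y,x)+h(y,x)],\quad x\in C.$$
It is nonnegative and, by Minty's argument, vanishes exactly at the solutions of (1.1). If $\Theta(x,y)=\varphi(y)-\varphi(x)$ and $h(x,y)=\psi(y)-\psi(x)$, it equals $(\varphi+\psi)(x)-\min_C(\varphi+\psi)$.

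A *splitting method with $n$ calls* is a deterministic rule that asks for at most $n$ values $T^\Theta_rw$ or $T^h_rw$ and then returns a point $\hat x\in C$. It knows $C$ and $n$. Its choices of the bifunction, of $r>0$, of $w\in H$ and of $\hat x$ may depend in any way on the earlier answers. Put
$$\mathcal E_n(C)=\inf_{\text{methods}}\ \sup\{\operatorname{gap}(\hat x):\ \Theta,h\text{ admissible},\ |\Theta|\le1,\ |h|\le1\}.$$

We write $p'=p/(p-1)$. The constants implicit in $O(\cdot)$ and $\asymp$ may depend on $C$. Our results are as follows.

(i) If $E$ is superreflexive, then $\mathcal E_n(C)$ decays at least like a power of $n$. Otherwise $\mathcal E_n(C)\ge1/480$ for all $n$ (Theorem 3.1).

(ii) If $E$ is not closed in $H$, then $\mathcal E_n(C)\ge1/(160\sqrt{n+1})$. Thus the closedness hypothesis of Theorem B is necessary for any splitting method to have the rate $O(1/n)$, or even $o(n^{-1/2})$ (Theorem 3.2).

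(iii) We determine the exact order for several classical balls (Theorems 4.1 and 4.2). For instance, for the ball of the Besov space $B^s_{p,q}$ in $L^2$ of the circle, with $1<p,q<\infty$, $s>\max\{0,1/p-1/2\}$ and a wavelet norm,
$$\mathcal E_n(C)\asymp n^{-\alpha},\qquad\alpha=\min\Bigl\{\frac12,\ \frac1{q'},\ \max\Bigl\{\frac1{p'},\frac1q\Bigr\}\Bigr\}.$$

The main step is the lower bound in Proposition 3.1. It uses a resisting oracle in the sense of Nemirovsky and Yudin [8], and its new feature is that it works on two scales. A call with small $r$ is resisted by adding an affine minorant. A call with large $r$ is resisted by a displacement that is large in $E$ and tiny in $H$. No choice of $r$ escapes both.

The upper bounds rest on known tools: mirror descent [8], its analysis in uniformly smooth spaces [9], and its use on a dual problem [10]. Proposition 3.5 combines mirror descent with an averaging effect of vectors that are small in $H$.

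## 2 Preliminaries

Resolvents depend on $w$ only through its projection onto $\overline E$, so we may assume that $E$ is dense in $H$. Put
$$\Delta=\sup_{x\in C}\|x\|,\qquad|a|_*=\sup_{x\in C}\langle a,x\rangle\quad(a\in H).$$
Since $C$ is closed and bounded, $E$ is a Banach space. We regard $(H,|\cdot|_*)$ as a subspace of $E^*$. By the bipolar theorem,
$$\|x\|_E=\sup\{\langle a,x\rangle:a\in H,\ |a|_*\le1\},$$
and $\{a\in H:|a|_*\le1\}$ is weak* dense in the unit ball of $E^*$. If $E$ is reflexive, then $H$ is norm dense in $E^*$.

Since $C$ is weakly compact, the resolvents of $\Theta$, $h$ and $\Theta+h$ are everywhere defined and single-valued; see [11] and [1], Lemma 2.9.

**Lemma 2.1** *Let $\Phi$ be an admissible bifunction or a sum of two, and let $z=T^\Phi_rw$ and $u=(w-z)/r$. Then*
$$\Phi(y,z)\le\langle u,z-y\rangle\quad\forall y\in C,\qquad\qquad\|z-P_Cw\|^2\le r\,\Phi(z,P_Cw).$$

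*Proof* The first inequality follows from the definition and monotonicity. For the second, put $c=P_Cw$ and note that $r\Phi(z,c)\ge\langle c-z,w-z\rangle\ge\|c-z\|^2$. □

**Lemma 2.2** *Let $\Theta,h$ be admissible and bounded by one. Let $\bar y,\bar z\in C$ and $\hat x=(\bar y+\bar z)/(2+\|\bar y-\bar z\|_E)$. Then $\hat x\in C$ and*
$$\operatorname{gap}(\hat x)\le\sup_{y\in C}[\Theta(y,\bar y)+h(y,\bar z)]+\|\bar y-\bar z\|_E.$$

*Proof* Write $(\bar z-\bar y)/2=\eta c$ with $\eta=\|\bar y-\bar z\|_E/2$ and $c\in C$. Then
$$(1+\eta)\hat x=\bar y+\eta c=\bar z+\eta(-c).$$
By convexity in the second variable, $(1+\eta)\operatorname{gap}(\hat x)$ is at most the supremum plus $2\eta$. Finally, $\operatorname{gap}(\hat x)\ge0$. □

For $1<t\le2$, we call a Banach space *$t$-smooth* if it has an equivalent norm whose modulus of smoothness is $O(\tau^t)$. Such a space is superreflexive. The next lemma is a standard regret bound; compare [9].

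**Lemma 2.3** *Let $Y$ be $t$-smooth. There is a constant $K$ with the following property. For every $N$, one can choose $\xi_k\in Y^*$ as a function of $d_1,\dots,d_{k-1}$ so that, for all $d_1,\dots,d_N$ in the unit ball of $Y$,*
$$\sum_{k=1}^N\xi_k(d_k)+\Bigl\|\sum_{k=1}^Nd_k\Bigr\|_Y\le KN^{1/t}.$$

*Proof* Scale the smooth norm $\|\cdot\|_0$ so that it dominates $\|\cdot\|_Y$, and put $\Psi=\|\cdot\|_0^t$. By [12], there is $K_0$ such that $\Psi(S+d)\le\Psi(S)+\Psi'(S)d+K_0$ whenever $S\in Y$ and $\|d\|_Y\le1$.

Let $S_k=d_1+\dots+d_k$, $\lambda=N^{-1/t'}$ and $\xi_k=-\lambda\Psi'(S_{k-1})$. Summation gives
$$\sum_k\xi_k(d_k)\le-\lambda\Psi(S_N)+K_0N^{1/t}.$$
It remains to note that $s-\lambda s^t\le N^{1/t}$ for all $s\ge0$. □

We also use four classical facts.

**Lemma 2.4**

- (i) (Dvoretzky [13]) *For each $N$, every normed space of sufficiently large dimension has a subspace $2$-isomorphic to $\ell_2^N$.*
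- (ii) (James [14]) *If $Y$ is not superreflexive, then for all $\theta\in(0,1)$ and $N$ there are $e_1,\dots,e_N$ and $\xi_1,\dots,\xi_N$ in the unit balls of $Y$ and $Y^*$ with $\xi_i(e_j)=\theta$ for $i\le j$ and $\xi_i(e_j)=0$ for $i>j$.*
- (iii) (Pisier [15]) *Every superreflexive space is $t$-smooth for some $t>1$.*
- (iv) (see [16], Section 1.f) *For $1<p,q<\infty$, the space $L^p$ is $\min\{2,p\}$-smooth and $\ell_q(\ell_p)$ is $\min\{2,p,q\}$-smooth.*

## 3 Main results

Fix $n\ge1$ and put $m=n+1$. We consider three games of $m$ rounds. In each round an opponent names at most $m$ vectors of $H$, and the player replies with a vector orthogonal to all of them.

- **Primal game.** The player first declares a finite-dimensional subspace $V\subset H$. The replies satisfy $a_k\in V$ and $|a_k|_*\le1$. The score is the minimum of $|\cdot|_*$ on the convex hull of the replies.
- **Dual game.** The opponent first names $\rho>0$. The replies satisfy $d_k\in C$ and $\|d_k\|\le\rho$. The score is the minimum of $\|\cdot\|_E$ on the convex hull of the replies.
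- **Asymptotic game.** This is the dual game, except that the opponent names a new $\rho$ in every round.

Let $\mathsf P_n$, $\mathsf D_n$, $\mathsf A_n\in[0,1]$ be the suprema of the scores that the player can guarantee. A guaranteed score also holds for an unfinished play, since further replies only enlarge the convex hull.

**Proposition 3.1** *We have*
$$\mathcal E_n(C)\ge\frac1{80}\max\bigl\{\mathsf A_n,\ \min\{\mathsf P_n,\mathsf D_n\}\bigr\}.$$
*The bound holds for bifunctions generated by two lower semicontinuous convex functions, even if the second function is given to the method in advance.*

*Proof* Fix a method. We shall construct convex functions $\varphi:C\to[-2,3]$ and $\psi:C\to[0,1]$, both lower semicontinuous, and take
$$\Theta(x,y)=\frac{\varphi(y)-\varphi(x)}5,\qquad h(x,y)=\frac{\psi(y)-\psi(x)}5.$$
These bifunctions are bounded by one and are of both types (a) and (b). After renaming $r/5$ as $r$, a call to $\Theta$ asks for the minimizer $\operatorname{prox}_{r\varphi}w$ of $\varphi+\|\cdot-w\|^2/(2r)$ on $C$.

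Suppose first that $0<\delta<\min\{\mathsf P_n,\mathsf D_n\}$. Put $\gamma=\delta/8$ and $\eta=\gamma/(4n)$.

*Step 1: the two scales.* Fix a primal strategy that guarantees $\delta$, with subspace $V$. By compactness of the unit sphere of $V$, there is a finite-dimensional subspace $F\subset E$ with
$$\max_{x\in F\cap C}\langle a,x\rangle\ge\tfrac12|a|_*,\quad\forall a\in V.\tag{3.1}$$
Similarly, there is a finite set $\mathcal N\subset\{a\in H:|a|_*\le1\}$ with $\max_{a\in\mathcal N}\langle a,x\rangle\ge\frac23\|x\|_E$ for all $x\in F$.

Choose $r_0>0$, and then $\rho>0$, so that
$$\sqrt{5r_0}\,\max\{\|a\|:a\in V,\ |a|_*\le1\}\le\eta,\qquad\Delta\rho\le\eta r_0,\qquad\rho\max_{a\in\mathcal N}\|a\|<\frac\delta4.\tag{3.2}$$
Fix a dual strategy that guarantees $\delta$ for this $\rho$. Define
$$\psi(x)=\sup\{\langle b,x\rangle:\ b\in H,\ b\perp F,\ |b|_*\le1\}.$$
Calls to $h$ are answered truthfully. Each call to $\Theta$ will use one round of one of the two games.

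*Step 2: two nonempty sets.* After $k$ calls to $\Theta$, put
$$Q_k=\{x\in\tfrac12(F\cap C):\ \langle a,x\rangle\le-\gamma\text{ for all primal replies }a\text{ so far}\},$$
$$B_k=\{b\in H:\ b\perp F,\ |b|_*\le1,\ \langle b,d\rangle\le-2\gamma\text{ for all dual replies }d\text{ so far}\}.$$
Both sets decrease with $k$. By (3.1), the primal guarantee and the minimax theorem, some $x\in F\cap C$ satisfies $\langle a,x\rangle\le-\delta/2$ for all primal replies. Hence $Q_k\ne\emptyset$.

If there are no dual replies, then $0\in B_k$. Otherwise, their convex hull misses $F+\frac\delta4C$. Indeed, suppose that a point of the hull has the form $d=x+c$ with $x\in F$ and $\|c\|_E\le\delta/4$. Since $\|d\|_E\ge\delta$, we get $\|x\|_E\ge3\delta/4$. For some $a\in\mathcal N$ it follows that
$$\delta/2\le\langle a,x\rangle\le\rho\|a\|+\delta/4,$$
contrary to (3.2).

The hull is compact, and $F+\frac\delta4C$ is closed and convex in $H$. Separating them gives $b\perp F$ with $|b|_*=1$ and $\langle b,d\rangle\le-\delta/4$ on the hull. Thus $B_k\ne\emptyset$.

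*Step 3: the invariants.* To answer the $j$th call $(r,w)$ to $\Theta$, we choose a lower semicontinuous convex function $f$ on $C$ and return $y_j=\operatorname{prox}_{rf}w$. We record
$$u_j=\frac{w-y_j}r,\qquad s_j=f(y_j),\qquad\ell_j=s_j+\langle u_j,\cdot-y_j\rangle.$$
Then $\ell_j\le f$ on $C$. We maintain the following properties after $k$ calls, for all $i,j\le k$:

- (I1) $\ell_i(y_j)\le s_j$, and $\ell_j\le3$ on $C$;
- (I2) $\ell_j\le k\eta$ on $Q_k$;
- (I3) $s_j\ge\gamma-k\eta+\langle b,y_j\rangle$ for all $b\in B_k$.

Assume that they hold for some $k<n$, and let $(r,w)$ be the next call. The function $f$ chosen below will satisfy
$$f\le3,\qquad f\ge\ell_j,\qquad f(y_j)\le s_j\quad(j\le k).\tag{3.3}$$
This gives (I1) for $k+1$. Since the sets $Q_k$ and $B_k$ decrease, (I2) and (I3) need to be checked only for the new index.

*Case $r\ge r_0$.* Name $u_1,\dots,u_k,w$ in the dual game, and let $d$ be the reply. Then $Q_{k+1}=Q_k$ and $Q_k+d/2\subset C$. Let $f$ be the supremum of all lower semicontinuous convex functions $g$ on $C$ such that
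$$g\le3,\qquad g(y_j)\le s_j\ \ (j\le k),\qquad g\le k\eta\ \text{ on }Q_k+d/2.$$

For each $b\in B_{k+1}$, the function $\gamma-k\eta+\langle b,\cdot\rangle$ belongs to this family. This follows from (I3), $b\perp F$ and $\langle b,d/2\rangle\le-\gamma$. So the family is nonempty, and (I3) holds for the new index.

Each $\ell_j$ also belongs to the family, by (I1), (I2) and $d\perp u_j$. This proves (3.3).

Finally, $d\perp w$ gives $\langle u_{k+1},d\rangle=-\langle y_{k+1},d\rangle/r$. For $x\in Q_k$, we obtain from (3.2)
$$\ell_{k+1}(x)=\ell_{k+1}(x+d/2)-\tfrac12\langle u_{k+1},d\rangle\le k\eta+\frac{\Delta\rho}{r}\le(k+1)\eta.$$
This is (I2).

*Case $r<r_0$.* Name $y_1,\dots,y_k,P_Cw$ in the primal game, and let $a$ be the reply. Then $B_{k+1}=B_k$. Put
$$f=\max\Bigl\{\ell_1,\dots,\ell_k,\ \gamma-k\eta+\langle a,\cdot\rangle+\sup_{b\in B_k}\langle b,\cdot\rangle\Bigr\}.$$
We have $-2\le f\le3$ on $C$, and (3.3) follows from (I1), (I3) and $a\perp y_j$.

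On $Q_{k+1}$ the last entry of the maximum is nonpositive. Hence $\ell_{k+1}\le f\le k\eta$ there, which gives (I2).

By Lemma 2.1, $\|y_{k+1}-P_Cw\|^2\le5r$. Since $a\perp P_Cw$, (3.2) yields $|\langle a,y_{k+1}\rangle|\le\eta$. Evaluating $f$ at $y_{k+1}$ now gives (I3).

*Step 4: the hard instance.* Suppose that the method returns $\hat x$ after $k\le n$ calls to $\Theta$. Name $y_1,\dots,y_k,\hat x$ in one more primal round, and let $a$ be the reply. Choose $b\in B_k$ and define
$$\varphi=\max\{\ell_1,\dots,\ell_k,\ \gamma-k\eta+\langle a+b,\cdot\rangle\}.$$
Then $-2\le\varphi\le3$ on $C$. By (I1) and (I3), $\varphi(y_j)=s_j$, while $\varphi\ge\ell_j$. So every answer was the correct proximal point of $\varphi$, and the method does return $\hat x$ on this instance.

Since $a\perp\hat x$ and $\psi\ge-\langle b,\cdot\rangle$, we have
$$(\varphi+\psi)(\hat x)\ge\gamma-k\eta.$$
As in Step 2, there is $x^*\in Q_k$ with $\langle a,x^*\rangle\le-\gamma$. At this point $\psi(x^*)=0$ and $\varphi(x^*)\le k\eta$. Therefore
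$$\operatorname{gap}(\hat x)\ge\frac{\gamma-2n\eta}5=\frac\delta{80}.$$

*Step 5: the asymptotic game.* Let $0<\delta<\mathsf A_n$. Then $E$ is infinite-dimensional. Take any $V\subset H$ of dimension $m+1$, and choose $F$, $\mathcal N$, $\rho$ and $\psi$ as above.

Answer every call to $\Theta$ as in the first case of Step 3, but use the asymptotic game with the bound $\min\{\rho,\eta r/\Delta\}$. The only primal reply is the one in Step 4. For it, take any $a\in V$ with $|a|_*=1$ that is orthogonal to the named vectors. The estimates are unchanged. □

We next estimate the three game values.

**Proposition 3.2** *Let $1<p<\infty$ and $K\ge1$.*

- (i) *If $(H,|\cdot|_*)$ contains a $K$-isomorphic copy of $\ell_p^N$ for every $N$, then $\mathsf P_n\ge K^{-1}m^{-1/p'}$.*
- (ii) *If for all $N$ and $\rho>0$ the space $E$ contains a $K$-isomorphic copy of $\ell_p^N$ on which $\|\cdot\|\le\rho\|\cdot\|_E$, then $\mathsf D_n\ge K^{-1}m^{-1/p'}$.*
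- (iii) *If $E$ contains a sequence that is $K$-equivalent to the unit vector basis of $\ell_p$ and tends to zero in $H$, then $\mathsf A_n\ge K^{-1}m^{-1/p'}$.*

*Proof* In (i) and (ii) take $N=m(m+1)$. Scale the basis $\{b_i\}$ so that the relevant norm of $\sum t_ib_i$ lies between $K^{-1}\|t\|_p$ and $\|t\|_p$.

In each round take $m+1$ unused basis vectors. In (iii), take them with $\|b_i\|\le\rho/(m+1)$. Some combination of them with $\|t\|_p=1$ is orthogonal to the named vectors, and this is the reply.

The replies have disjoint supports. So their convex combination with weights $\lambda$ has norm at least $K^{-1}\|\lambda\|_p\ge K^{-1}m^{-1/p'}$. □

**Proposition 3.3** *If $E$ is not superreflexive, then $\mathsf P_n\ge1/6$ and $\mathsf D_n\ge1/6$.*

*Proof* By Lemma 2.4(ii) and weak* density, there are arbitrarily long finite chains $e_j\in C$, $a_i\in H$ with $|a_i|_*\le1$ and
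$$\langle a_i,e_j\rangle\ge\tfrac78\quad(i\le j),\qquad\langle a_i,e_j\rangle\le\tfrac18\quad(i>j).\tag{3.4}$$

Given $\rho>0$, we may also require $\|e_i-e_j\|\le\rho$ for all $i,j$. We use Ramsey's theorem and block averages, in the spirit of [17]. Pass to a long subchain in which all the products $\langle e_i,e_j\rangle$ with $i\ne j$ lie in one interval of length $\varepsilon$. Split it into consecutive blocks of size $M$. Replace the vectors $e_j$ of each block by their mean, and keep the first $a_i$ of the block. This preserves (3.4). The squared distance between two means is at most $2\varepsilon+4\Delta^2/M$, which can be made smaller than $\rho^2$.

For the dual game, put $\varepsilon=\min\{1/4,\rho/\Delta\}$. There is $L=L(m,\varepsilon)$ such that the unit ball of every normed space of dimension at most $m$ is covered by $L$ sets of diameter less than $\varepsilon$. Take a chain as above, long enough in terms of $L$ and $m$. The player keeps a set $I$ of indices, which initially contains all of them.

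In a given round, let $Y\subset E$ consist of the vectors orthogonal to the named ones. Apply the covering to $E/Y$. It gives $I'\subset I$ with $|I'|\ge|I|/L$ and $\operatorname{dist}_E(e_l-e_k,Y)<\varepsilon$ for all $k,l\in I'$.

Take $k=\min I'$ and $l=\max I'$, and choose $y\in Y$ with $\|y-(e_l-e_k)\|_E<\varepsilon$. Reply with $y/3$, and replace $I$ by $I'\setminus\{k,l\}$. The reply lies in $C$ and has $H$-norm at most $\rho$.

After the last round, $I$ still contains an index $i$, and $k<i<l$ for every pair that was used. By (3.4), every reply $d$ satisfies
$$\langle a_i,d\rangle\ge\tfrac13\bigl(\tfrac34-\varepsilon\bigr)\ge\tfrac16.$$
Hence $\mathsf D_n\ge1/6$.

For the primal game, use the same strategy in $V=\operatorname{span}\{a_i\}$, with $\varepsilon=1/4$ and with the differences $a_k-a_l$. Here $\langle a_k-a_l,e_j\rangle\ge3/4$ for $k<j<l$. □

We turn to upper bounds. Both of the following methods make two calls in each of $N=\lfloor n/2\rfloor$ iterations. Both return the point $\hat x$ of Lemma 2.2 for suitable averages $\bar y,\bar z$. As $\mathcal E_n(C)\le2$, we may assume that $N$ is large.

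**Proposition 3.4** *If $E$ is $t$-smooth, then $\mathcal E_n(C)=O(n^{-1/t'})$.*

*Proof* Apply Lemma 2.3 to $Y=E$. At step $k$, choose $u_k\in H$ with $\|u_k-\xi_k\|_{E^*}\le1/N$, and put
$$y_k=T^\Theta_N(Nu_k),\qquad z_k=T^h_N(-Nu_k),\qquad d_k=\tfrac12(y_k-z_k)\in C.$$
Lemma 2.1 and the inequality $\langle z,y-z\rangle\le\|y\|^2/4$ give, for $y\in C$,
$$\Theta(y,y_k)+h(y,z_k)\le2\langle u_k,d_k\rangle+\frac{\Delta^2}{2N}.$$
Let $\bar y,\bar z$ be the arithmetic means. By convexity and Lemmas 2.2 and 2.3,
$$\operatorname{gap}(\hat x)\le\frac2N\Bigl(\sum_k\langle u_k,d_k\rangle+\Bigl\|\sum_kd_k\Bigr\|_E\Bigr)+\frac{\Delta^2}{2N}\le\frac{2KN^{1/t}+2+\Delta^2/2}{N}.\qquad\square$$

**Proposition 3.5** *Suppose that $E^*$ is $t$-smooth and that, for some $q>1$,*
$$\limsup_{d\in C,\ \|d\|\to0}\|x+d\|_E^q\le\|x\|_E^q+1,\quad\forall x\in E.\tag{3.5}$$
*Then $\mathcal E_n(C)=O(n^{-1/t'}+n^{-1/q'})$.*

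*Proof* The space $E$ is reflexive, so Lemma 2.3 for $Y=E^*$ supplies points $x_k\in E$. Put $S_0=0$. At step $k$, use (3.5) to choose $r_k>0$ such that
$$\|S_{k-1}+d\|_E^q\le\|S_{k-1}\|_E^q+2\quad\text{whenever }d\in C,\ \|d\|^2\le r_k.$$
Then compute
$$y_k=T^\Theta_{r_k}x_k,\qquad z_k=T^h_{r_k}x_k,\qquad g_k=\frac{2x_k-y_k-z_k}{r_k},\qquad\tau_k=\frac1{\max\{1,|g_k|_*\}}.$$
Give $\tau_kg_k$ to the rule of Lemma 2.3, and put $S_k=S_{k-1}+\tau_k(y_k-z_k)/2$.

By Lemma 2.1, both $y_k$ and $z_k$ lie within $\sqrt{r_k}$ of $P_Cx_k$. The choice of $r_k$ therefore gives $\|S_N\|_E\le(2N)^{1/q}$.

By Lemma 2.1 again, and since $\langle x_k-z,z-y\rangle\le\langle x_k-z,x_k-y\rangle$ for every $z$,
$$-2\le\Theta(y,y_k)+h(y,z_k)\le\langle g_k,x_k-y\rangle,\quad\forall y\in C.\tag{3.6}$$
In particular, $|g_k|_*\le2+\langle g_k,x_k\rangle$. Lemma 2.3 gives
$$\sum_k\tau_k\langle g_k,x_k-y\rangle\le KN^{1/t},\quad\forall y\in C.\tag{3.7}$$

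Put $Z=\sum_k\tau_k$. Using (3.7) with $y=0$, we find
$$N=\sum_k\tau_k\max\{1,|g_k|_*\}\le\sum_k\tau_k(3+\langle g_k,x_k\rangle)\le3Z+KN^{1/t}.$$
Thus $Z\ge N/6$ for large $N$. Let $\bar y,\bar z$ be the means with weights $\tau_k/Z$. By (3.6), (3.7) and Lemma 2.2,
$$\operatorname{gap}(\hat x)\le\frac{KN^{1/t}+2\|S_N\|_E}Z\le6KN^{-1/t'}+\frac{12(2N)^{1/q}}N.\qquad\square$$

We can now prove the two general theorems.

**Theorem 3.1** *Let $C$ be bounded, closed, convex and symmetric. The following statements are equivalent:*

- (i) *$E$ is superreflexive;*
- (ii) *$\mathcal E_n(C)=O(n^{-\alpha})$ for some $\alpha>0$;*
- (iii) *$\mathcal E_n(C)<1/480$ for some $n\ge1$.*

*Proof* Lemma 2.4(iii) and Proposition 3.4 show that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, then Propositions 3.1 and 3.3 give $\mathcal E_n(C)\ge1/480$ for all $n$. □

**Theorem 3.2** *Let $C$ be bounded, closed, convex and symmetric. If $E$ is closed in $H$, then $\mathcal E_n(C)=O(1/n)$. Otherwise*
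$$\mathcal E_n(C)\ge\frac1{160\sqrt{n+1}},\quad\forall n\ge1.$$

*Proof* The first assertion is the usual Douglas–Rachford estimate, which we include for completeness. If $E$ is closed, then $\|\cdot\|_E\le\kappa\|\cdot\|$ on $E=H$ for some $\kappa$. Run (1.3) for $N=\lfloor n/2\rfloor$ steps from $w_1=0$. By Lemma 2.1,
$$\Theta(y,y_k)+h(y,z_k)\le\langle w_k-w_{k+1},w_{k+1}-y\rangle\le\tfrac12\|w_k-y\|^2-\tfrac12\|w_{k+1}-y\|^2.$$
The arithmetic means satisfy $\bar z-\bar y=w_{N+1}/N$. Hence Lemma 2.2 yields
$$N\operatorname{gap}(\hat x)\le(\Delta+\kappa)\|w_{N+1}\|-\tfrac12\|w_{N+1}\|^2\le\tfrac12(\Delta+\kappa)^2.$$

Now suppose that $E$ is not closed. Then $H$ is infinite-dimensional. Dvoretzky's theorem in $(H,|\cdot|_*)$ and Proposition 3.2(i) give $\mathsf P_n\ge1/(2\sqrt m)$.

The two norms are not equivalent on any closed subspace of $E$ of finite codimension, since otherwise $E$ would be closed in $H$. So, given $M$ and $\rho$, we can choose inductively $b_i\in E$ and $\xi_i\in E^*$, for $i\le M$, such that
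$$\|b_i\|_E=\|\xi_i\|_{E^*}=\xi_i(b_i)=1,\qquad\|b_i\|\le2^{-M}\rho,\qquad\xi_i(b_j)=0\quad(i<j).$$
If $d=\sum t_ib_i$, then induction on $i$ gives $|t_i|\le2^{i-1}\|d\|_E$. Thus the $b_i$ span an $M$-dimensional subspace on which $\|d\|\le\rho\|d\|_E$.

Dvoretzky's theorem in these subspaces and Proposition 3.2(ii) give $\mathsf D_n\ge1/(2\sqrt m)$. Proposition 3.1 completes the proof. □

**Remark 3.1** The lower bounds in Theorems 3.1 and 3.2 remain true if a call may instead ask for a value and a subgradient of $\varphi$ at any point $x\in C$.

To answer such a call, name $y_1,\dots,y_k,x$ in the primal game and let $a$ be the reply. Choose $b\in B_k$ that maximizes $\langle b,x\rangle$ to within $\eta$, and put
$$f=\max\{\ell_1,\dots,\ell_k,\ \gamma-k\eta+\langle a+b,\cdot\rangle\}.$$
Record $y_{k+1}=x$ and $s_{k+1}=f(x)$, and let $\ell_{k+1}$ be an affine piece of $f$ that is active at $x$. Properties (I1)–(I3) follow as in the case $r<r_0$.

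**Remark 3.2** These bounds limit how far step (1.2) of the scheme in [1] can be simplified. By Lemma 2.1, the single point $T^{\Theta+h}_r0$ has gap at most $\Delta^2/(4r)$, whatever the geometry of $C$. The whole cost $\mathcal E_n(C)$ is therefore caused by splitting.

More generally, take $x_n=0$ and $r_n=\Delta^2/(4\varepsilon)$ in (1.2). Any point of $C$ that satisfies the defining inequality of this resolvent up to $\varepsilon$ has gap at most $2\varepsilon$. If $E$ is not closed, producing such a point from the separate resolvents takes at least of the order of $\varepsilon^{-2}$ calls in the worst case. If $E$ is not superreflexive and $\varepsilon<1/960$, no fixed number of calls suffices.

## 4 Applications

We first treat balls for which Proposition 3.4 is optimal.

**Theorem 4.1**

- (i) *If $C$ is the image of the unit ball of $H$ under a bounded linear operator with nonclosed range, then $\mathcal E_n(C)\asymp n^{-1/2}$.*
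- (ii) *If $C$ is the unit ball of $L^p(0,1)$ in $H=L^2(0,1)$, with $2<p<\infty$, then $\mathcal E_n(C)\asymp n^{-1/2}$.*
- (iii) *If $C$ is the unit ball of $\ell_p$ in $H=\ell_2$, with $1<p<2$, then $\mathcal E_n(C)\asymp n^{-1/p'}$.*
- (iv) *If $C$ is the unit ball of $W^{1,p}(0,1)$ in $H=L^2(0,1)$, with $1<p<\infty$, then $\mathcal E_n(C)\asymp n^{-\min\{1/2,\,1/p'\}}$.*

*Proof* In (i), $E$ is a Hilbert space. In the other cases it is a closed subspace of an $L^p$ space. The upper bounds follow from Lemma 2.4(iv) and Proposition 3.4.

In each case $E$ is not closed in $H$, so Theorem 3.2 gives a lower bound of order $n^{-1/2}$. For the bound of order $n^{-1/p'}$, use Propositions 3.1 and 3.2(iii) with the following sequences.

In (iii), take normalized indicators of disjoint finite sets whose sizes tend to infinity. In (iv), take normalized functions with disjoint supports, for the norm $(\|x\|_p^p+\|x'\|_p^p)^{1/p}$. The latter tend to zero weakly in $E$, hence in norm in $L^2$ by compactness of the embedding. □

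For Besov balls, both methods and all three games are needed. Let $H$ be the $\ell_2$-sum of Euclidean spaces $\mathbf R^{N_j}$ with $N_j\to\infty$. For positive weights $\omega_j$, put
$$\|x\|_E=\Bigl(\sum_j\omega_j^q\|x_j\|_p^q\Bigr)^{1/q}.\tag{4.1}$$
In a sufficiently regular orthonormal wavelet basis of $L^2$ of the circle, $B^s_{p,q}$ has this form with $N_j=2^j$ and $\omega_j=2^{j(s+1/2-1/p)}$ [18]. Its embedding into $L^2$ is compact when $s>\max\{0,1/p-1/2\}$.

**Theorem 4.2** *Let $1<p,q<\infty$. Suppose that the unit ball $C$ of the norm* (4.1) *is compact in $H$. Then*
$$\mathcal E_n(C)\asymp n^{-\alpha},\qquad\alpha=\min\Bigl\{\frac12,\ \frac1{q'},\ \max\Bigl\{\frac1{p'},\frac1q\Bigr\}\Bigr\}.$$

*Proof* By compactness, the norm of the embedding of the $j$th block into $H$ tends to zero. The blocks are isometric to $\ell_p^{N_j}$, so Proposition 3.2(ii) gives $\mathsf D_n\ge m^{-1/p'}$.

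Now take one coordinate vector from each block. After normalization, these vectors are isometrically equivalent to the unit vector basis of $\ell_q$ in $E$, and to that of $\ell_{q'}$ in $(H,|\cdot|_*)$. Hence $\mathsf A_n\ge m^{-1/q'}$ and $\mathsf P_n\ge m^{-1/q}$.

Since $E$ is infinite-dimensional and compactly embedded, it is not closed in $H$. Proposition 3.1 and Theorem 3.2 therefore give
$$\mathcal E_n(C)\ge\frac1{160}\max\bigl\{m^{-1/2},\ m^{-1/q'},\ \min\{m^{-1/p'},m^{-1/q}\}\bigr\}=\frac{m^{-\alpha}}{160}.$$

For the upper bound, $E$ is $\min\{2,p,q\}$-smooth. So Proposition 3.4 gives the exponent
$$\alpha_1=\min\{1/2,\ 1/p',\ 1/q'\}.$$
If $p\ge2$, then $\alpha_1=\alpha$.

Let $p<2$. Then $E^*$ is $\min\{2,q'\}$-smooth. Condition (3.5) holds: it suffices to check it for $x$ supported on finitely many blocks, and on those blocks $d$ tends to zero. Proposition 3.5 thus gives the exponent
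$$\alpha_2=\min\{1/2,\ 1/q,\ 1/q'\},$$
and $\max\{\alpha_1,\alpha_2\}=\alpha$. □

**Remark 4.1** The optimal rate is not determined by the smoothness of $E$ alone. For $1<p<2$, both $\ell_p$ and $B^s_{p,2}$ are $p$-smooth and no better, yet their exponents are $1/p'$ and $1/2$.

**Remark 4.2** By Theorem 3.1, $\mathcal E_n(C)\ge1/480$ for the box $\{|x|\le1\}$ in $L^2(0,1)$, for the Hilbert cube $\prod_k[-1/k,1/k]$, and for the $\ell_1$ ball in $\ell_2$. The same holds for bounded balls (4.1) with $p\in\{1,\infty\}$ and $1<q<\infty$. In this last case $E$ is reflexive, but it contains every $\ell_1^N$ or every $\ell_\infty^N$ and so is not superreflexive.

**Remark 4.3** Our upper bounds count resolvent calls only, and they use the geometry of $C$ freely. We have not determined the exact order of $\mathcal E_n(C)$ for every superreflexive $E$, and we have not treated randomized methods or nonsymmetric sets.

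## References

1. Ceng, LC, Wen, CF: Relaxed extragradient methods for systems of variational inequalities. J. Inequal. Appl. **2015**, Article ID 140 (2015)
2. Moudafi, A: On the convergence of splitting proximal methods for equilibrium problems in Hilbert spaces. J. Math. Anal. Appl. **359**, 508-513 (2009)
3. Muu, LD, Duc, PM, Le, XT: Splitting gradient algorithms for solving monotone equilibrium problems. arXiv:1804.10372 (2018)
4. Briceño-Arias, LM: A Douglas–Rachford splitting method for solving equilibrium problems. Nonlinear Anal. **75**, 6053-6059 (2012). arXiv:1110.1670
5. He, B, Yuan, X: On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. SIAM J. Numer. Anal. **50**, 700-709 (2012)
6. Woodworth, B, Srebro, N: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems, vol. 29 (2016)
7. Ryu, EK, Liu, Y, Yin, W: Douglas–Rachford splitting and ADMM for pathological convex optimization. Comput. Optim. Appl. **74**, 747-778 (2019)
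8. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
9. Srebro, N, Sridharan, K, Tewari, A: On the universality of online mirror descent. In: Advances in Neural Information Processing Systems, vol. 24 (2011)
10. Cox, B, Juditsky, A, Nemirovski, A: Dual subgradient algorithms for large-scale nonsmooth learning problems. Math. Program. **148**, 143-180 (2014)
11. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
12. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127-1138 (1991)
13. Dvoretzky, A: Some results on convex bodies and Banach spaces. In: Proceedings of the International Symposium on Linear Spaces, Jerusalem, pp. 123-160 (1961)
14. James, RC: Some self-dual properties of normed linear spaces. Ann. Math. Stud. **69**, 159-175 (1972)
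15. Pisier, G: Martingales with values in uniformly convex spaces. Isr. J. Math. **20**, 326-350 (1975)
16. Lindenstrauss, J, Tzafriri, L: Classical Banach Spaces II. Springer, Berlin (1979)
17. Brunel, A, Sucheston, L: On $J$-convexity and some ergodic super-properties of Banach spaces. Trans. Am. Math. Soc. **204**, 79-90 (1975)
18. Meyer, Y: Wavelets and Operators. Cambridge University Press, Cambridge (1992)
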